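# Structured sampling of smooth graph signals with few filterings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sampling of $k$-bandlimited graph signals by pre-defined groups of nodes. Puy and Pérez showed that $O(\nu_*^2\log k)$ groups drawn from an optimised distribution $p^*$ give a stable embedding, where the squared coherence $\nu_*^2$ lies between $1$ and $k$. Their estimate of $p^*$ filters at least one signal per group. We ask how many filterings are really needed. We first show that, on every graph with $n$ nodes, $O(\log^5 n)$ filterings suffice to find a stable embedding with $O(\nu_*^2\log k)$ groups. The main tool is a fast method that minimises a matrix variance in place of the coherence. Second, we show that $p^*$ itself is out of reach at this cost. With $N$ groups, approximating it within a factor $\alpha$ takes $\min(N,k)/\alpha^2$ filterings, up to logarithmic factors, even for adaptive algorithms. Matching the guarantee of the optimal distribution is thus exponentially cheaper than computing it. Finally, we give examples where independent draws from our distribution do polynomially better than draws from $p^*$.

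## 1. Introduction

In interactive segmentation, a user labels whole superpixels. In a sensor network, it is often cheaper to equip a few whole districts. Such situations led Puy and Pérez [1] to sample bandlimited graph signals by groups of nodes. Their bound on the number of groups is minimised by a distribution $p^*$ built from one spectral norm per group. It is then $O(\nu_*^2\log k)$, which can be far below $k$.

On a large graph, the bandlimited signals are accessible only through filtering, and [1] offers two options. One can run a power method for each of the $N$ groups to estimate $p^*$. Or one can replace spectral norms by traces, which takes $O(\log n)$ filterings but guarantees only $O(k\log k)$ groups. That paper ends by calling for cheaper estimates. Two questions lie behind this request. *How many filterings does it take to compute $p^*$? How many does it take to sample as well as $p^*$?*

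For single nodes, spectral norms and traces coincide, and a few random signals estimate all of them at once [2, 3]. For groups, the problem is to sparsify a sum of positive semi-definite matrices of high rank. Sparsifiers with $O(k)$ terms exist [4, 5] and can be found quickly [6, 7], but these bounds do not benefit from a small coherence. Basu *et al.* [8] go below $k$ terms by sampling according to spectral norms, and Ivanov [9] gives a greedy version of such sampling. Kathuria [10] obtains signings whose logarithmic factor depends only on the rank. These last three works operate on explicit matrices. Lower bounds on adaptive matrix-vector products are known for the leading eigenvectors of a matrix [11] and for the rank of a projector [12]. To our knowledge, neither question above has been treated.

In this paper, we answer both up to logarithmic factors.

### 1.1. Contributions

First, we replace the coherence by a smaller quantity, the *group graph variance*, and minimise it up to a constant with $O(\log^4 n)$ filterings. Independent draws from the resulting distribution satisfy the lower embedding inequality, which is the one used for reconstruction.

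Second, we obtain the two-sided embedding with $O(\nu_*^2\log k)$ groups and $O(\log^5 n)$ filterings. The table compares the methods at constant accuracy and confidence.

| Method | Filterings | Groups | Embedding |
|---|---|---|---|
| Traces [1] | $O(\log n)$ | $O(k\log k)$ | two-sided |
| Estimate of $p^*$ [1] | at least $N$ | $O(\nu_*^2\log k)$ | two-sided |
| Corollary 2.4 | $O(\log^4 n)$ | $O(\sigma_*^2\log k)$, with $\sigma_*\le\nu_*$ | lower |
| Theorem 3.1 | $O(\log^5 n)$ | $O(\nu_*^2\log k)$ | two-sided |

Third, we prove that approximating $p^*$ within a factor $\alpha$ requires $\Omega(\min(N,k)/\alpha^2)$ filterings, and we match this bound up to logarithms.

Finally, we show that no distribution computed with few filterings can replace $p^*$ in the two-sided theorem of [1]. Our two-sided method therefore has to depart from their scheme of independent draws.

### 1.2. Applications

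In the segmentation procedure of [1], our bounds on the number of filterings grow only polylogarithmically with the number of superpixels. The method also tolerates rough polynomial filters. Outside signal processing, it attains in nearly linear time the spectral-norm sampling bound for sums of graph Laplacians on which [8] is based (Corollary 3.3).

### 1.3. Notations and definitions

The graph is undirected and weighted, with $n\ge2$ nodes. Its Laplacian $L$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$, with $\lambda_k<\lambda_{k+1}$. The first $k$ orthonormal eigenvectors form the matrix $U_k$, and $\Pi:=U_kU_k^\top$. We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for Schatten norms. The letters $C,c$ denote positive absolute constants whose values may change.

The nodes are partitioned into $N$ non-empty groups, and $D_\ell$ is the coordinate projector onto group $\ell$. We set
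$$A_\ell:=U_k^\top D_\ell U_k,\qquad\text{so that}\qquad \sum_\ell A_\ell=I .$$
A *selection* is a vector $w\in\mathbb R_+^N$, whose support is the set of measured groups. It has the restricted isometry property (RIP) with constant $\delta$ if
$$(1-\delta)\|x\|^2\le\sum_\ell w_\ell\|D_\ell x\|^2\le(1+\delta)\|x\|^2\qquad\text{for all }x\in\operatorname{span}(U_k).\tag{1}$$
By *$s$ draws from $p$*, we mean the selection in which each of $s$ independent indices $\ell\sim p$ adds $1/(sp_\ell)$ to $w_\ell$. By [1, Theorem 2.2], it satisfies (1) with probability at least $1-\xi$ when
$$s\ge3\delta^{-2}\nu_p^2\log(2k/\xi),\qquad \nu_p^2:=\max_\ell\|A_\ell\|/p_\ell ,\tag{2}$$
with the convention $0/0=0$. The minimum of $\nu_p^2$ is $\nu_*^2:=\sum_\ell\|A_\ell\|$, attained at $p^*_\ell:=\|A_\ell\|/\nu_*^2$.

**Definition 1.1 (Filtering).** A filtering is one evaluation of $x\mapsto\Pi x$. An algorithm knows $k$ and the groups, and accesses the graph only through filterings. It may be randomised and adaptive.

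We describe our algorithms on vectors $y\in\mathbb R^k$, each stored as the signal $x=U_ky$. They use three operations, none of which requires $U_k$.

- A standard Gaussian $y$ is obtained by filtering white noise.
- For any scalars $c_\ell$, the vector $\sum_\ell c_\ell A_\ell y$ is obtained by filtering $\sum_\ell c_\ell D_\ell x$.
- All $N$ numbers $y^\top A_\ell y'=x^\top D_\ell x'$ are obtained in $O(n)$ operations, without filtering.

## 2. Sampling with small variance

In this section, we define the quantity that replaces the coherence and explain how to minimise it.

### 2.1. Group graph variance

We will need weighted subfamilies $B_\ell=w_\ell A_\ell$, indexed by a set of $M\le N$ groups.

**Definition 2.1 (Group graph variance).** For a positive distribution $p$ on these groups, let
$$S(p):=\sum_\ell B_\ell^2/p_\ell,\qquad \sigma_*^2(B):=\inf_p\|S(p)\| .$$
For the full family $B_\ell=A_\ell$, we write $\sigma_p^2:=\|S(p)\|$ and $\sigma_*^2:=\sigma_*^2(A)$.

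Since $B_\ell^2\preceq\|B_\ell\|B_\ell$, letting $p_\ell$ become proportional to $\|B_\ell\|$ gives
$$\sigma_*^2(B)\le\Big\|\sum_\ell B_\ell\Big\|\cdot\sum_\ell\|B_\ell\|.\tag{3}$$
In particular, $\sigma_*\le\nu_*$. The coherence involves the leading eigenvectors of $N$ different matrices, whereas the variance involves a single matrix. This is what makes it cheaper to optimise.

### 2.2. Lower embedding

Lower tails of positive sums are known to require only second moments; see, *e.g.*, [14, Appendix A]. In our setting, this reads as follows.

**Lemma 2.2.** *If $s\ge2\delta^{-2}\sigma_p^2\log(k/\xi)$, then $s$ draws from $p$ satisfy the left inequality in (1) with probability at least $1-\xi$.*

*Proof.* Let $X=A_\ell/p_\ell$ with $\ell\sim p$. For $t\ge0$, we have $e^{-tX}\preceq I-tX+t^2X^2/2$, so $\mathbb E e^{-tX}\preceq\exp(-t+t^2\sigma_p^2/2)I$. The matrix Laplace transform bound [13, Theorem 3.6] gives a failure probability of at most $k\exp(-st\delta+st^2\sigma_p^2/2)$. Take $t=\delta/\sigma_p^2$. ∎

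### 2.3. Minimising the variance

We have no cheap way to multiply by $S(p)$. However, for independent standard Gaussian variables $\gamma_\ell$, the matrix
$$H:=\sum_\ell\gamma_\ell\, p_\ell^{-1/2}B_\ell$$
satisfies $\mathbb EH^2=S(p)$, and multiplying by $H$ costs one filtering.

**Algorithm 1.** Given $\xi\in(0,1)$, let $r\ge1$ be the smallest integer such that $q:=2r+1\ge\log(k/\xi)$. Let $b:=C_0r$, where $C_0$ is an absolute constant fixed in Appendix A. Start from the uniform distribution $p$ and repeat the following steps $\lceil q\log_2M\rceil$ times.

1. Draw independent standard Gaussian vectors $g,g'\in\mathbb R^k$.
2. Compute $z:=\widehat S_r\cdots\widehat S_1g$, where each $\widehat S_j$ is the average of $b$ fresh independent copies of $H^2$.
3. Set $a_\ell:=|g'^\top B_\ell z|$ and $u_\ell:=a_\ell/\sum_ja_j$. If all $a_\ell$ vanish, set $u:=p$.
4. Replace $p_\ell$ by $p_\ell(1+u_\ell/p_\ell)^{1/q}$ and normalise.

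**Theorem 2.3.** *There is an absolute constant $K$ such that, with probability at least $1-\xi$, the output of Algorithm 1 satisfies $\|S(p)\|\le K\sigma_*^2(B)$. The algorithm uses $O(\log^3(2k/\xi)\log N)$ filterings.*

*Proof.* See Appendix A. ∎

Combining this theorem with Lemma 2.2 gives our first sampling strategy.

**Corollary 2.4.** *With $O(\log^3(2k/\xi)\log N)$ filterings, one can compute a distribution such that $s\ge C\delta^{-2}\sigma_*^2\log(2k/\xi)$ draws from it satisfy the left inequality in (1) with overall probability at least $1-\xi$.*

Two remarks are in order.

- The proof of the reconstruction bounds in [1, Theorem 3.1] uses only the left inequality in (1). Those bounds therefore hold for this distribution, with its own weights.
- Step 4 is related to multiplicative updates for optimal designs [15] and Lewis weights [16], and our analysis uses a Schatten potential as in [17]. The additional difficulty here is that the matrix being optimised is accessible only through noisy products.

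## 3. Stable embedding by thinning

### 3.1. Thinning the groups

A small variance does not prevent a rare draw from violating the right inequality in (1). We thus remove groups gradually and recompute the distribution as we go. Repeatedly doubling some weights and cancelling others is a standard sparsification scheme; see, *e.g.*, [18]. Here, Algorithm 1 identifies groups on which this can safely be done at random.

**Algorithm 2.** Given a budget $s\ge4$, start from $w=(1,\dots,1)$. While $w$ has $M>s$ non-zero entries, perform the following round.

1. Run Algorithm 1 on these $M$ groups, with $B_\ell=w_\ell A_\ell$ and $\xi=1/(10N)$. Let $p$ be its output.
2. More than $M/2$ of the groups satisfy $p_\ell\le2/M$. Form $\lfloor M/4\rfloor$ disjoint pairs among them.
3. In each pair, choose one group by an independent fair coin, double its weight, and set the other weight to zero.

**Theorem 3.1 (RIP with few filterings).** *Algorithm 2 uses $O(\log^5n)$ filterings and $O(n\log^5n)$ other operations, and selects at most $s$ groups. For any $\delta\in(0,1)$, its output satisfies (1) with probability at least $2/3$ provided that*
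$$s\ge C\delta^{-2}\,\nu_*^2\log(2k).$$
*With $O(\log^6(n/\xi))$ filterings, the probability can be raised to $1-\xi$ under the same condition on $s$.*

*Proof.* See Appendix B. ∎

The algorithm never estimates $\nu_*$ or any $\|A_\ell\|$. These quantities appear only in the analysis.

### 3.2. A more practical result with inexact filters

The ideal filter does not have to be approximated accurately.

**Corollary 3.2.** *Let $\Phi$ be a symmetric $n\times n$ matrix with $\|\Phi\|\le1$. Assume that it leaves $\operatorname{span}(U_k)$ invariant and that $\|\Phi x\|\ge\|x\|/3$ on this space. Then Theorem 3.1 holds with products by $\Phi$ in place of filterings, under the condition*
$$s\ge C\delta^{-2}\,\nu_\Phi^2\log(2n),\qquad \nu_\Phi^2:=\sum_\ell\|D_\ell\Phi\|^2 .$$

*Proof.* Run the algorithms on the $n\times n$ matrices $\Phi D_\ell\Phi$. Each operation of Section 1.3 costs at most two products by $\Phi$. Appendices A and B apply to any positive semi-definite family whose sum is at most $I$, and give $\|\sum_\ell(w_\ell-1)\Phi D_\ell\Phi\|\le\delta/9$. Every bandlimited $x$ equals $\Phi y$ for some $y$ with $\|y\|\le3\|x\|$, and (1) follows. ∎

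For example, let $k'\ge k$ and $\Phi=\phi(L)$. Assume that the polynomial $\phi$ satisfies $|\phi|\le1$ on $[0,\lambda_n]$, $\phi\ge1/3$ on $[0,\lambda_k]$, and $|\phi|\le N^{-1/2}$ on $[\lambda_{k'+1},\lambda_n]$. Then $\Phi^2\preceq U_{k'}U_{k'}^\top+I/N$. Hence $\nu_\Phi^2$ exceeds the value of $\nu_*^2$ at bandlimit $k'$ by at most $1$.

**Corollary 3.3.** *Let the $m$ edges of a connected weighted graph be partitioned into classes with Laplacians $L_\ell$, and let $L=\sum_\ell L_\ell$. Given*
$$s\ge C\delta^{-2}\log(2m)\sum_\ell\|L^{+/2}L_\ell L^{+/2}\|,$$
*one can find in time $O(m\log^C(2m))$ non-negative weights, at most $s$ of them non-zero, such that $(1-\delta)L\preceq\sum_\ell w_\ell L_\ell\preceq(1+\delta)L$ with probability at least $1/2$.*

*Proof.* Write $L_\ell=\nabla^\top D_\ell\nabla$, where $\nabla$ is the weighted incidence matrix. Corollary 3.2 uses nothing about $\operatorname{span}(U_k)$ except that it is a subspace, so we apply it to the range of $\nabla$. With high probability, approximate Gaussian elimination [19] gives a symmetric operator $Z$ with $L^+/3\preceq Z\preceq L^+$, built and applied in nearly linear time. The matrix $\Phi=\nabla Z\nabla^\top$ is admissible, and $\|D_\ell\Phi\|^2\le\|D_\ell\nabla L^+\nabla^\top D_\ell\|=\|L^{+/2}L_\ell L^{+/2}\|$. ∎

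## 4. The cost of the optimal distribution

In this section, we turn to the estimation of $p^*$ itself.

**Definition 4.1.** A distribution $p$ is *$\alpha$-optimal* if $\nu_p^2\le\alpha\nu_*^2$, or equivalently if $p_\ell\ge p^*_\ell/\alpha$ for all $\ell$.

### 4.1. Approximation of $p^*$

**Theorem 4.2.** *For any $\alpha\ge2$ and $\xi\in(0,1)$, an $\alpha$-optimal distribution can be computed with probability at least $1-\xi$ using*
$$O\Big(\Big(1+\frac{\min(N,k)}{\alpha^2}\Big)\log^4\frac n\xi\Big)$$
*filterings.*

*Proof.* See Appendix C. ∎

Only the logarithmic factor can be improved.

**Theorem 4.3.** *Let $\alpha\ge1$ and $1\le m\le c\min(N,k)/\alpha^2$. There is a set of $n\le2\min(N,k)^2+N+k$ nodes, divided into $N$ groups, with the following property. For every algorithm using at most $m$ filterings, there is a weighted graph on these nodes, with $\nu_*^2\le21$, on which the output is $\alpha$-optimal with probability less than $1/4$.*

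*Proof.* See Appendix D. ∎

The theorem remains true if the algorithm knows the eigenvalues of $L$ and may apply any filter $\phi(L)$ at unit cost. For $N=k$, a constant-factor approximation of $p^*$ thus needs $\Omega(k)$ filterings, which is the cost of computing all of $\operatorname{span}(U_k)$. On the same graphs, Algorithm 2 finds a stable embedding with $O(\log k)$ groups after $O(\log^5k)$ filterings.

### 4.2. Other distributions

Condition (2) is only sufficient. One may therefore hope that some cheap distribution gives the RIP despite a large coherence. At high confidence, this is impossible.

**Theorem 4.4.** *Let $s\ge1$ and $1\le m\le c\min(N,k)/s^2$. For every algorithm that outputs a distribution $p$ after at most $m$ filterings, there is a graph with $N$ groups and $\nu_*^2\le21$ on which $s$ draws from $p$ violate (1), for $\delta=1/2$, with overall probability at least $c/\min(N,k)$.*

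*Proof.* See Appendix D. ∎

For $N=k$, reaching a smaller failure probability thus requires $\Omega(\sqrt{k/m})$ draws. By (2), $O(\log k)$ draws from $p^*$ are enough.

## 5. Examples

We compare the strategies on an explicit family with $2d$ groups, acting on $\mathbb R^d\oplus\mathbb R$. For $0\le\vartheta\le d^{-1/2}$ and $1\le\ell\le d$, let
$$A_\ell=\Big(\frac{1-\vartheta}{d}I+\vartheta\, e_\ell e_\ell^\top\Big)\oplus0,\qquad A_{d+\ell}=0\oplus\frac1d .$$
Stacking the matrices $A_\ell^{1/2}$ gives an orthonormal basis of a subspace. Lemma D.1 realises it on a graph with one more group and one more dimension, which changes the quantities below by bounded factors.

Here $\nu_*^2=2+\vartheta(d-1)$, and the uniform distribution shows that $\sigma_*^2\le4$. Any injective selection must contain one of the last $d$ groups. Their total probability is $1/(d+1)$ under the trace distribution and $1/\nu_*^2$ under $p^*$.

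- For $\vartheta=0$, the trace distribution needs $\Omega(k)$ draws, while Theorem 3.1 gives the RIP with $O(\log k)$ groups.
- For $\vartheta=d^{-1/2}$, $p^*$ itself needs $\Omega(\sqrt k)$ draws to be injective, while Corollary 2.4 gives the lower embedding with $O(\log k)$ draws.

## 6. Discussion and Conclusion

Approximating the coherence-optimal distribution takes polynomially many filterings, whereas a selection of the size it guarantees takes polylogarithmically many. The proofs explain the gap. The distribution $p^*$ must account for any single group that is unusually sensitive to one signal, and such a group is hard to find among many. Thinning only has to react to it once its weight is large enough to affect the variance, and at that point it is visible.

Three limitations remain. First, our constants are large and the powers of the logarithms are not optimised; we report no numerical experiments. Second, the hard graphs are dense, and the lower bounds concern access through filters. They do not exclude faster methods that exploit the geometry of particular graphs. Third, Theorem 4.4 concerns failure probabilities of order $1/\min(N,k)$. We have not proved its analogue at constant failure probability.

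## Appendix A - Proof of Theorem 2.3

We track the potential $F(p):=\operatorname{tr}S(p)^q$. Fix $p$, and write $S=S(p)$, $F=F(p)$ and $\sigma^2=\sigma_*^2(B)$. Define
$$c_\ell:=\|B_\ell S^r\|_F^2,\qquad\text{so that}\qquad\sum_\ell c_\ell/p_\ell=F .$$
Note that $k^{1/q}\le e$. We will also use that, for a matrix $X\ne0$, a standard Gaussian vector $g$ and $t>0$,
$$\mathbb P\big(\|Xg\|\le t\|X\|_F\big)\le2t.\tag{4}$$
Indeed, if $\|X\|_F=1$, this probability is at most $e^{1/2}\,\mathbb Ee^{-\|Xg\|^2/(2t^2)}=e^{1/2}\det(I+X^\top X/t^2)^{-1/2}\le e^{1/2}t$.

**Lemma A.1.** *For any distribution $u$, the result $p'$ of Step 4 satisfies $F(p')\le2\sum_\ell c_\ell/(p_\ell+u_\ell)$.*

*Proof.* Let $W$ be the vertical stack of the matrices $p_\ell^{-1/2}B_\ell$. Let $R$ be block diagonal with blocks $(p_\ell/p'_\ell)I$. Then $S=W^\top W$ and $S(p')=W^\top RW$. The Lieb–Thirring inequality [22] states that $\operatorname{tr}(R^{1/2}YR^{1/2})^q\le\operatorname{tr}(R^qY^q)$ for $R,Y\succeq0$. With $Y=WW^\top$, it gives
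$$F(p')\le\operatorname{tr}\big(R^q\,WS^{q-1}W^\top\big)=\sum_\ell\Big(\frac{p_\ell}{p'_\ell}\Big)^q\frac{c_\ell}{p_\ell}.$$
By Jensen's inequality, the normalising constant in Step 4 is at most $2^{1/q}$. Hence $(p_\ell/p'_\ell)^q\le2p_\ell/(p_\ell+u_\ell)$. ∎

Set $\eta:=1/50$ and $q':=q/(q-1)$. Fix an integer $C_0$ such that $e^{15/C_0}\le1+\eta^3$. The next lemma is a second-moment estimate for a random product, in the spirit of [23].

**Lemma A.2.** *Let $\Sigma:=\mathbb Ezz^\top$ and $\Delta:=\mathbb E(z-S^rg)(z-S^rg)^\top$. Then $\Sigma=S^{2r}+\Delta$ and $\|\Delta\|_{q'}\le\eta^3\|S\|_q^{q-1}$.*

*Proof.* The identity follows from $\mathbb E[z\mid g]=S^rg$. For the bound, we may assume $S\ne0$. With $Z_\ell=p_\ell^{-1/2}B_\ell$, Wick's formula gives
$$\mathbb EH^4-S^2=\sum_{i}Z_iSZ_i+\sum_{i,j}Z_iZ_jZ_iZ_j .$$
The first sum is at most $\|S\|^2I$. So is the second, because $\sum_{i,j}\langle Z_jZ_ix,Z_iZ_jx\rangle\le\sum_{i,j}\|Z_jZ_ix\|^2$ for all $x$. Thus the map
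$$\Psi(X):=\mathbb E\big[(H^2-S)X(H^2-S)\big]$$
satisfies $\Psi(I)\preceq\psi I$ with $\psi:=2\|S\|^2$. It preserves positivity and is self-adjoint for the trace inner product.

For a projector $Q$ of rank $i$, we therefore have $0\preceq\Psi(Q)\preceq\psi I$ and $\operatorname{tr}\Psi(Q)\le\psi i$. If $X\succeq0$, then $\operatorname{tr}(Q\Psi(X))=\operatorname{tr}(\Psi(Q)X)$ is at most $\psi$ times the sum of the $i$ largest eigenvalues of $X$. By Ky Fan's dominance theorem [22], $\|\Psi(X)\|_t\le\psi\|X\|_t$ for all $t\in[1,\infty]$.

Let $\Sigma_j=S^{2j}+\Delta_j$ be the second-moment matrix of $\widehat S_j\cdots\widehat S_1g$. Then $\Delta_0=0$ and, by independence,
$$\Delta_{j+1}=S\Delta_jS+b^{-1}\Psi(\Sigma_j).$$
Put $t_j:=q/(2j)$, with $t_0=\infty$. Hölder's inequality gives $\|S\Delta_jS\|_{t_{j+1}}\le\|S\|_q^2\|\Delta_j\|_{t_j}$ and
$$\|\Psi(\Sigma_j)\|_{t_{j+1}}\le k^{2/q}\psi\|\Sigma_j\|_{t_j}\le15\|S\|_q^2\|\Sigma_j\|_{t_j}.$$
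Since $\|S^{2j}\|_{t_j}=\|S\|_q^{2j}$, the ratios $\epsilon_j:=\|\Delta_j\|_{t_j}/\|S\|_q^{2j}$ satisfy $1+\epsilon_{j+1}\le(1+15/b)(1+\epsilon_j)$. Hence $\epsilon_r\le e^{15/C_0}-1\le\eta^3$, and $t_r=q'$. ∎

*Proof of Theorem 2.3.* Call an index with $c_\ell>0$ *good* if
$$\|B_\ell S^rg\|\ge2\eta\sqrt{c_\ell},\qquad\|B_\ell(z-S^rg)\|\le\eta\sqrt{c_\ell},\qquad a_\ell\ge\eta\|B_\ell z\|,$$
and *bad* otherwise. We bound the two contributions to Lemma A.1 separately.

**[Bad indices].** The first condition fails with probability at most $4\eta$, by (4). The second fails with probability at most $\operatorname{tr}(B_\ell^2\Delta)/(\eta^2c_\ell)$, by Markov's inequality. The third fails with probability at most $\eta$, as $g'$ is independent of $z$. Lemma A.2 gives $\operatorname{tr}(S\Delta)\le\|S\|_q\|\Delta\|_{q'}\le\eta^3F$. Therefore
$$\mathbb E\sum_{\ell\text{ bad}}c_\ell/p_\ell\le5\eta F+\eta^{-2}\operatorname{tr}(S\Delta)\le6\eta F.$$

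**[Good indices].** These satisfy $a_\ell\ge\eta^2\sqrt{c_\ell}$, so
$$\sum_{\ell\text{ good}}c_\ell/u_\ell\le\eta^{-2}\Big(\sum_\ell\sqrt{c_\ell}\Big)\Big(\sum_\ell a_\ell\Big).$$
Both $\sqrt{c_\ell}$ and $\mathbb Ea_\ell$ are at most $\sqrt{\operatorname{tr}(B_\ell^2\Sigma)}$. For every positive distribution $\tilde p$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_\ell\sqrt{\operatorname{tr}(B_\ell^2\Sigma)}\Big)^2\le\operatorname{tr}(S(\tilde p)\Sigma)\le\|S(\tilde p)\|\operatorname{tr}\Sigma .$$
Moreover, $\operatorname{tr}\Sigma\le k^{1/q}\|\Sigma\|_{q'}\le2eF^{1-1/q}$. Taking the infimum over $\tilde p$, we obtain
$$\mathbb E\sum_{\ell\text{ good}}c_\ell/u_\ell\le2e\eta^{-2}\sigma^2F^{1-1/q}.$$

**[Iterating].** With $K_0:=16e\eta^{-2}$, Lemma A.1 now yields
$$\mathbb EF(p')\le\tfrac14F+\tfrac14K_0\sigma^2F^{1-1/q}\le\tfrac12F+\tfrac14(K_0\sigma^2)^q .$$
The initial matrix is $M\sum_\ell B_\ell^2\preceq MS(\tilde p)$ for every $\tilde p$. The initial potential is thus at most $(eM\sigma^2)^q$. After $\lceil q\log_2M\rceil$ iterations,
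$$\mathbb EF\le(e\sigma^2)^q+\tfrac12(K_0\sigma^2)^q\le(K_0\sigma^2)^q.$$
By Markov's inequality, $\|S(p)\|\le eK_0\sigma^2$ with probability at least $1-e^{-q}\ge1-\xi$. Each iteration uses $2+2rb=O(q^2)$ filterings. ∎

## Appendix B - Proof of Theorem 3.1

We use the following consequence of Lieb's concavity theorem.

**Lemma B.1** ([13, Corollary 3.3 and Lemma 4.3]). *For fixed symmetric matrices $Y,Z_i$ and independent uniform signs $\epsilon_i$,*
$$\mathbb E\operatorname{tr}\exp\Big(Y+\sum_i\epsilon_iZ_i\Big)\le\operatorname{tr}\exp\Big(Y+\tfrac12\sum_iZ_i^2\Big).$$

We also use the power method. Let $X$ be a symmetric $k\times k$ matrix and $v$ a unit eigenvector for an eigenvalue of largest modulus. Then $|\langle g,v\rangle|\|X\|^j\le\|X^jg\|\le\|g\|\|X\|^j$. For Gaussian $g$ and $j\ge C\log(2k/\xi)$, the number $\|X^jg\|^{1/j}$ is thus within a factor $\sqrt2$ of $\|X\|$ with probability at least $1-\xi$.

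*Proof of Theorem 3.1.* Let $w^{(j)}$ be the weights after $j$ rounds and $M_j$ the size of their support. The sizes are deterministic and $M_{j+1}\le\frac78M_j$. There are thus $O(\log N)$ rounds, each using $O(\log^4n)$ filterings. The sum of $1/M_j$ over the rounds performed is at most $8/s$. Define
$$X_j:=\sum_\ell w^{(j)}_\ell A_\ell,\qquad T_j:=\sum_\ell w^{(j)}_\ell\|A_\ell\| .$$

**[The coherence stays bounded].** The sequence $T_j$ is a non-negative martingale starting at $\nu_*^2$. With probability at least $9/10$, it never exceeds $10\nu_*^2$.

**[The error stays small].** Call a round *regular* if its distribution satisfies $\|S(p)\|\le20K\nu_*^2$. This is decided before the coins are tossed. We have $X_{j+1}-X_j=\sum_i\epsilon_iZ_i$, where $Z_i=B_\ell-B_{\ell'}$ for the $i$th pair $\{\ell,\ell'\}$. In a regular round,
$$\sum_iZ_i^2\preceq2\sum_{\ell\text{ paired}}B_\ell^2\preceq\frac4{M_j}S(p)\preceq\frac{80K\nu_*^2}{M_j}I .$$
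Let $Y_j$ be the sum of the increments of the regular rounds among the first $j$. Applying Lemma B.1 to one round at a time gives, for all real $t$,
$$\mathbb E\operatorname{tr}e^{tY_j}\le ke^{t^2\rho/2},\qquad\rho:=640K\nu_*^2/s .$$
By convexity, $\operatorname{tr}e^{tY_j}$ is a submartingale. Doob's inequality with $t=\pm\delta/\rho$ yields
$$\mathbb P\big(\max_j\|Y_j\|\ge\delta\big)\le2ke^{-\delta^2/(2\rho)},$$
which is at most $1/10$ under the condition on $s$.

**[All rounds are regular].** With probability at least $7/10$, the two bounds above hold and every call to Algorithm 1 succeeds. On this event, suppose that the first $j$ rounds are regular. Then $X_j-X_0=Y_j$, so $\|X_j\|\le2$. By (3), the next family has $\sigma_*^2(B)\le2T_j\le20\nu_*^2$, so the next round is regular too. By induction, the final weights satisfy $\|\sum_\ell(w_\ell-1)A_\ell\|\le\delta$, which is (1).

To raise the probability to $1-\xi$, run the algorithm $\lceil\log(2/\xi)\rceil$ times. Estimate each error $\|\sum_\ell(w_\ell-1)A_\ell\|$ by the power method, with total failure probability $\xi/2$, and keep the run with the smallest estimate. This loses at most a factor $2$ in $\delta$, which is absorbed in $C$. ∎

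## Appendix C - Proof of Theorem 4.2

It suffices to find $u_\ell\ge\|A_\ell\|$ with $\sum_\ell u_\ell\le\alpha\nu_*^2$, and to normalise. Any estimate below that is valid with probability $3/4$ is replaced by the median of $O(\log(n/\xi))$ independent copies, so that all estimates hold simultaneously.

**[Bounded $\alpha$].** If $k\le N$, then $k$ filtered Gaussian signals span $\operatorname{span}(U_k)$ almost surely, and they determine $p^*$. Otherwise, we apply the power method of Appendix B to each $A_\ell$, which gives a $2$-optimal distribution. We may thus assume that $\alpha$ exceeds a large constant.

**[The bound in terms of $k$].** We use a two-sided Gaussian sketch, as in [20]. Let $G,G'$ be independent $k\times b$ standard Gaussian matrices, with $b\le k$. All matrices $G^\top A_\ell G'$ are obtained from $2b$ filterings. Applying twice the inequality $\mathbb E\|XGY\|\le\|X\|\|Y\|_F+\|X\|_F\|Y\|$ of [24, Proposition 10.1], we get
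$$\mathbb E\|G^\top A_\ell G'\|\le b\|A_\ell\|+2\sqrt b\,\|A_\ell\|_F\le3\sqrt{bk}\,\|A_\ell\| .$$
Conversely, assume $A_\ell\ne0$, let $v$ be a leading unit eigenvector and put $y:=G^\top v$. Then $\|A_\ell Gy\|\ge\|A_\ell\|\|y\|^2$. Hence $\|G^\top A_\ell G'\|\ge\|A_\ell\|\|y\|\|y'\|$, where $y':=G'^\top A_\ell Gy/\|A_\ell Gy\|$. Both $y$ and $y'$ are standard Gaussian in $\mathbb R^b$. By (4) and Markov's inequality, with probability at least $4/5$,
$$\frac{b}{1600}\|A_\ell\|\le\|G^\top A_\ell G'\|\le30\sqrt{bk}\,\|A_\ell\| .$$
It remains to take $b=\lceil Ck/\alpha^2\rceil$ and rescale.

**[The bound in terms of $N$].** Split the groups into $\lceil N/M\rceil$ batches of size at most $M$. On each batch, run Algorithm 1 with $B_\ell=A_\ell$ and failure probability $\xi/(2N)$. By (3), its output satisfies $\|S\|\le KT^2$, where $T$ is the sum of the $\|A_\ell\|$ over the batch.

To estimate $\|S\|$, compute a fresh vector $z$ as in Step 2. Lemma A.2 gives
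$$\mathbb E\|z-S^rg\|^2\le e\eta^3\|S\|_q^{2r}\le e\eta^3\|S^r\|_F^2.$$
By (4) and Markov's inequality, $\|S^r\|_F/20\le\|z\|\le6\|S^r\|_F$ with probability at least $3/4$. Since $\|S\|\le\|S^r\|_F^{1/r}\le e^{3/2}\|S\|$, we obtain a number $\hat s\in[\|S\|,C\|S\|]$.

As $A_\ell^2/p_\ell\preceq S$, the numbers $u_\ell:=\sqrt{\hat sp_\ell}$ dominate $\|A_\ell\|$. Their sum over the batch is at most $\sqrt{M\hat s}\le\sqrt{CKM}\,T$. We conclude by taking $M=\lfloor\alpha^2/(CK)\rfloor$. ∎

## Appendix D - Proof of Theorems 4.3 and 4.4

We first show that any subspace can be realised on a graph. We then hide one sensitive group in a random subspace.

**Lemma D.1.** *Let $\Pi_0$ be an orthogonal projector of rank $k_0\ge1$ on a space whose coordinates form $N_0$ groups, with associated matrices $A^0_\ell$. Let $N>N_0$ and $k>k_0$. There is a weighted graph with $N$ groups and $\lambda_k<\lambda_{k+1}$ such that:*

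1. *its nodes, groups and Laplacian eigenvalues are the same for all such $\Pi_0$;*
2. *in a suitable basis, $A_\ell=A_\ell^0\oplus A^1_\ell$, with $A^0_\ell=0$ for $\ell>N_0$ and $\sum_\ell\|A^1_\ell\|\le2$;*
3. *any product $\phi(L)x$ can be computed from one product by $\Pi_0$.*

*Proof.* Make two nodes of each coordinate, and place both in its group. Give $k-k_0$ new nodes to group $N_0+1$ and one new node to each remaining group. Let $\mathcal T$ consist of all but one of the nodes of group $N_0+1$.

Let $V_0$ be the space of signals $(x,-x,0)$ with $x=\Pi_0x$, and $V_1$ the space of signals that are constant outside $\mathcal T$. These spaces remain orthogonal after restriction to any group. Let $\Pi$ be the projector onto their sum, which has dimension $k$. The projector onto $V_1$ is the sum of a projector supported in one group and a projector of rank one. This gives the second property.

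Let $J$ be the projector onto constant signals and set
$$L:=n(I-J)-\tfrac12(\Pi-J).$$
Its rows sum to zero and its off-diagonal entries are at most $-1/2$, so it is a combinatorial Laplacian. Its eigenvalues are $0$ and $n-\frac12$ on the range of $\Pi$, and $n$ on the orthogonal complement. Every $\phi(L)$ is thus a known combination of $I$, $J$ and $\Pi$. ∎

**Lemma D.2.** *Let $v$ have a density proportional to $\exp(\frac12v^\top Xv)$ on the unit sphere of $\mathbb R^d$, where $X\succeq0$ and $\|X\|<d$. Then $\|\mathbb Evv^\top\|\le1/(d-\|X\|)$.*

*Proof.* Take $X=\operatorname{diag}(\mu_i)$. By symmetry, $\mathbb Evv^\top$ is diagonal. Integrating $v_iv_j$ by parts along the rotation field $v_j\partial_i-v_i\partial_j$ gives $\mathbb Ev_i^2-\mathbb Ev_j^2=(\mu_i-\mu_j)\mathbb Ev_i^2v_j^2$. Summing over $j$ yields $d\,\mathbb Ev_i^2-1\le\|X\|\,\mathbb Ev_i^2$. ∎

We will use three classical facts.

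- **(F1)** The span of $d$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^{n_0}$ has density $\det(\Sigma)^{-d/2}\det(U^\top\Sigma^{-1}U)^{-n_0/2}$ with respect to the uniform law, where $U$ is an orthonormal basis of the span [25].
- **(F2)** If $Z\sim\mathrm{Beta}(a,b)$ and $0\le u<1$, then $\mathbb E(1-uZ)^{-(a+b)}=(1-u)^{-a}$. This is Euler's integral.
- **(F3)** With probability at least $1-2e^{-t^2/2}$, the singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ [26].

Divide the coordinates of $\mathbb R^{d^2}$ into $d$ groups of size $d$. Let $\theta\ge1$ and $m\ge1$, and assume that
$$\varepsilon:=\theta^2m/d\le1/100 .$$
Let $\Pi_0$ project onto a random subspace $V$ of dimension $d$. Under $\mathbb P_0$, $V$ is uniform. Under $\mathbb P_v$, for a unit vector $v$, it is spanned by $d$ independent $\mathcal N(0,I+\theta vv^\top)$ vectors. For $1\le\ell\le d$, let $\mathbb P_\ell$ be the average of $\mathbb P_v$ over $v$ uniform on the unit sphere of group $\ell$.

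**Proposition D.3.** *For any algorithm making $m$ products by $\Pi_0$, the laws of its queries, answers and output satisfy*
$$\frac1d\sum_{\ell=1}^d\mathrm{TV}(\mathbb P_\ell,\mathbb P_0)\le C\varepsilon^{1/4}.$$

*Proof.* By conditioning on its random choices, we may assume that the algorithm is deterministic. Put $\beta:=\theta/(1+\theta)$ and $\kappa:=\sqrt\varepsilon/(\theta d)$.

**[Simulating the answers].** Let $\mathcal K_t$ be the span of the first $t$ queries and answers. The algorithm knows $\Pi_0$ on this invariant space. As in [12], we may therefore assume that the query $x_t$ is a unit vector orthogonal to $\mathcal K_{t-1}$. Let $R_t$ be the projector onto $\mathcal K_{t-1}\oplus\mathbb Rx_t$, and let $Q_t:=I-R_t$. Almost surely, $R_t$ has rank $2t-1$ and
$$\Pi_0x_t=\zeta_tx_t+\sqrt{\zeta_t(1-\zeta_t)}\,h_t,$$
where $\zeta_t\in(0,1)$ and $h_t$ is a unit vector in the range of $Q_t$. The vectors
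$$e_i:=\sqrt{\zeta_i}\,x_i+\sqrt{1-\zeta_i}\,h_i\in V,\qquad f_i:=\sqrt{1-\zeta_i}\,x_i-\sqrt{\zeta_i}\,h_i\in V^\perp\qquad(i\le t)$$
form an orthonormal basis of $\mathcal K_t$.

Under $\mathbb P_0$, rotation invariance shows by induction that, given $t$ answers, $V\cap\mathcal K_t^\perp$ is a uniform subspace of dimension $d-t$ in $\mathcal K_t^\perp$. Thus $\zeta_{t+1}\sim\mathrm{Beta}(\frac{d-t}2,\frac{d^2-d-t}2)$, with mean at most $1/d$, and $h_{t+1}$ is independent of it and uniform on its sphere.

We can therefore generate the answers from independent variables $\zeta_t$ and $g_t\sim\mathcal N(0,I)$, by setting $h_t:=Q_tg_t/\|Q_tg_t\|$. Write $G:=(g_1,\dots,g_m)$, and let $\mathcal F_t$ be generated by $(\zeta_i,g_i)_{i\le t}$. Define $\mathbb Q_v$ by running the *same simulation* with $g_t\sim\mathcal N(0,I+\theta vv^\top)$. Let $\mathbb Q_\ell$ be its average over $v$ in group $\ell$. We compare $\mathbb Q_\ell$ first with $\mathbb P_0$ and then with $\mathbb P_\ell$.

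**[Comparing $\mathbb Q_\ell$ with $\mathbb P_0$].** This is a detection problem for a spiked covariance, which we treat by a conditioned second moment; compare [21]. Under $\mathbb Q_\ell$, we have $G=G_0+\sqrt\theta\,vy^\top$, with $G_0$ and $y\in\mathbb R^m$ standard Gaussian. Given $\|y\|$, the $\chi^2$-divergence from the law of $G_0$ satisfies
$$1+\chi^2=\mathbb E\exp\big(\theta\|y\|^2\langle v,v'\rangle\langle u,u'\rangle\big),$$
where $v,v'$ and $u,u'$ are independent and uniform on the spheres of $\mathbb R^d$ and $\mathbb R^m$, respectively.

The two inner products are symmetric, and their even moments are at most those of $\mathcal N(0,1/d)$ and $\mathcal N(0,1/m)$. Hence $1+\chi^2\le(1-\rho^2)^{-1/2}$ whenever $\rho:=\theta\|y\|^2/\sqrt{dm}<1$. For $\rho\le1/2$, the total variation distance is thus at most $\frac12\sqrt{\chi^2}\le\rho$. In all cases it is at most $2\rho$. Averaging over $\|y\|$ gives, on $\mathcal F_m$,
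$$\mathrm{TV}(\mathbb Q_\ell,\mathbb P_0)\le2\sqrt\varepsilon.\tag{5}$$

**[The queries miss $v$].** Consider the event
$$\mathcal E_\ell:=\Big\{\|D_\ell G\|^2\le d\Big(1+\frac1{2\theta}\Big)\ \text{ and }\ \operatorname{tr}(D_\ell R_m)\le\varepsilon^{-1/4}\frac md\Big\}.$$
Apply (F3) with $t=\sqrt d/(10\theta)\ge\sqrt m$. Under $\mathbb P_0$, the first condition fails with probability at most $2e^{-d/(200\theta^2)}\le400\varepsilon$. Since $\operatorname{tr}R_m<2m$, the second fails for at most a fraction $2\varepsilon^{1/4}$ of the indices. By (5), the average over $\ell$ of $\mathbb Q_\ell(\mathcal E_\ell^c)$ is at most $C\varepsilon^{1/4}$.

Under $\mathbb Q_\ell$ and given $\mathcal F_m$, the vector $v$ has a density proportional to $\exp(\frac\beta2\|G^\top v\|^2)$ on the sphere of group $\ell$. On $\mathcal E_\ell$, we have $d-\beta\|D_\ell G\|^2\ge d/(4\theta)$. Lemma D.2 then gives
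$$\mathbb E\big[\|R_mv\|^2\mid\mathcal F_m\big]\le\frac{4\theta}d\operatorname{tr}(D_\ell R_m)\le4\varepsilon^{1/4}\kappa .$$
By Markov's inequality,
$$\frac1d\sum_\ell\mathbb Q_\ell\big(\|R_mv\|^2>\kappa\big)\le C\varepsilon^{1/4}.\tag{6}$$

**[The likelihood ratios].** Fix $v$, and let $a_t:=\sum_{i\le t}\langle e_i,v\rangle^2$ and $b_t:=\sum_{i\le t}\langle f_i,v\rangle^2$. By (F1), $\mathbb P_v$ has density $(1+\theta)^{-d/2}(1-\beta v^\top\Pi_0v)^{-d^2/2}$ with respect to $\mathbb P_0$. The likelihood ratio $\Lambda_t$ of the first $t$ answers is the conditional expectation of this density under $\mathbb P_0$.

Given these answers, $v^\top\Pi_0v=a_t+(1-a_t-b_t)Z$, with $Z\sim\mathrm{Beta}(\frac{d-t}2,\frac{d^2-d-t}2)$. Hence
$$1-\beta v^\top\Pi_0v=(1-\beta a_t)(1-uZ),\qquad1-u=\frac{1+\theta b_t}{(1+\theta)(1-\beta a_t)}\in(0,1].$$
Using $(1-uZ)^{-d^2/2}\ge(1-uZ)^{-(d^2-2t)/2}$ and (F2), we obtain
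$$\Lambda_t\ge(1+\theta)^{-t/2}(1-\beta a_t)^{-(d^2-d+t)/2}(1+\theta b_t)^{-(d-t)/2}.$$
On $\mathcal F_t$, the density of $\mathbb Q_v$ is $\Gamma_t=(1+\theta)^{-t/2}\exp(\frac\beta2\sum_{i\le t}\langle g_i,v\rangle^2)$. Therefore
$$\log\frac{\Gamma_t}{\Lambda_t}\le\frac\beta2\sum_{i\le t}\Big(\langle g_i,v\rangle^2-(d^2-d)\langle e_i,v\rangle^2\Big)+\frac{\theta d}2\,b_t.\tag{7}$$
Given $\mathcal F_t$, the law of the next answer depends only on the previous answers. So $\Lambda_t$ is an $(\mathcal F_t)$-martingale under $\mathbb P_0$, and we extend $\mathbb P_v$ to $\mathcal F_m$ by the density $\Lambda_m$.

**[Comparing $\mathbb Q_v$ with $\mathbb P_v$].** Let $\tau$ be the largest $t\le m$ such that $\|R_tv\|^2\le\kappa$, with $R_0:=0$. The projectors $R_t$ increase and are $\mathcal F_{t-1}$-measurable, so $\{\tau\ge t\}\in\mathcal F_{t-1}$.

We work under $\mathbb Q_v$, conditionally on $\mathcal F_{t-1}$ and on the event $\{\tau\ge t\}$. Put $\omega:=\|Q_tv\|^2\in[1-\kappa,1]$ and $\mu:=1+\theta\omega$, so that $(1-\kappa)(1+\theta)\le\mu\le2\theta$. Then $\langle h_t,v\rangle^2$ has the law of $\omega\mu\gamma^2/(\mu\gamma^2+Y)$, where $\gamma\sim\mathcal N(0,1)$ and $Y\sim\chi^2_{d^2-2t}$ are independent. By the Cauchy–Schwarz inequality,
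$$\mathbb E\frac{\gamma^2}{\mu\gamma^2+Y}\ge\frac1{\mathbb E[\gamma^2(\mu\gamma^2+Y)]}\ge\frac1{3\mu+d^2}.$$
Together with $\mathbb E[1/Y]=1/(d^2-2t-2)$, this gives
$$\frac{(1-\kappa)^2(1+\theta)}{d^2+6\theta}\le\mathbb E\langle h_t,v\rangle^2\le\frac{4\theta}{d^2}.$$
The vector $h_t$ is symmetric and independent of $\zeta_t$. Hence $\mathbb E\langle e_t,v\rangle^2\ge(1-1/d)\,\mathbb E\langle h_t,v\rangle^2$. Since $\mathbb E\langle g_t,v\rangle^2=1+\theta$ and $6\theta\le d$,
$$\mathbb E\Big[\langle g_t,v\rangle^2-(d^2-d)\langle e_t,v\rangle^2\Big]\le(1+\theta)\Big(2\kappa+\frac4d\Big).$$
Moreover, $a_t+b_t=\|R_tv\|^2+\langle h_t,v\rangle^2$. Thus $b_\tau\le\kappa+\sum_{t\le\tau}\langle h_t,v\rangle^2$, and the mean of $b_\tau$ is at most $\kappa+4\theta m/d^2$.

Inserting these bounds in (7), we get
$$\mathbb E_{\mathbb Q_v}\log\frac{\Gamma_\tau}{\Lambda_\tau}\le\theta m\Big(\kappa+\frac2d\Big)+\frac{\theta d\kappa}2+2\varepsilon\le\frac32\sqrt\varepsilon+4\varepsilon\le2\sqrt\varepsilon .$$
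The left-hand side is the Kullback–Leibler divergence on $\mathcal F_\tau$. By Pinsker's inequality, $\mathbb Q_v$ and $\mathbb P_v$ are within $\varepsilon^{1/4}$ in total variation on $\mathcal F_\tau$. For every $\mathcal A\in\mathcal F_m$, the event $\mathcal A\cap\{\tau=m\}$ belongs to $\mathcal F_\tau$. Therefore
$$\mathbb Q_v(\mathcal A)-\mathbb P_v(\mathcal A)\le\varepsilon^{1/4}+\mathbb Q_v\big(\|R_mv\|^2>\kappa\big).$$
Averaging over $v$ and $\ell$, and using (5) and (6), completes the proof. ∎

It remains to check that the hidden group matters. Write $\pi_j:=\|D_j\Pi_0D_j\|=\|A^0_j\|$.

**Lemma D.4.** *Under $\mathbb P_\ell$, with probability at least $1-Cde^{-cd}$, we have $\sum_j\pi_j\le19$ and $\pi_\ell\ge\theta/(4d)$. Under $\mathbb P_0$, with the same probability, $\pi_j\le18/d$ for all $j$.*

*Proof.* Write $\Pi_0=Y(Y^\top Y)^{-1}Y^\top$, where $Y=(I+\theta vv^\top)^{1/2}Y_0$ and $Y_0$ is a $d^2\times d$ standard Gaussian matrix. By (F3), the following hold with the stated probability: the singular values of $Y_0$ lie in $[0.8d,1.2d]$; $\|D_jY_0\|^2\le9d$ for all $j$; and $\|Y_0^\top v\|^2\ge d/2$.

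As $\theta\le d/100$, it follows that $\frac12d^2I\preceq Y^\top Y\preceq2d^2I$. Thus $\pi_j\le18/d$ for $j\ne\ell$, and $\pi_\ell\le18(1+\theta)/d$. Finally, $\pi_\ell\ge v^\top\Pi_0v\ge\|Y^\top v\|^2/(2d^2)\ge\theta/(4d)$. Under $\mathbb P_0$, take $Y=Y_0$. ∎

In both proofs below, we take $d=\min(N,k)-1$ and use the graphs of Lemma D.1. On the events of Lemma D.4, they satisfy $\nu_*^2\le21$. A small constant $c$ in the theorems makes $\varepsilon$ as small, and hence $d\ge1/\varepsilon$ as large, as we need.

*Proof of Theorem 4.3.* Take $\theta=840\alpha$. Under $\mathbb P_\ell$ and on the event of Lemma D.4, an $\alpha$-optimal distribution has $p_\ell\ge\pi_\ell/(21\alpha)\ge10/d$. If the algorithm succeeded with probability at least $1/4$ on each of these graphs, we would have $\mathbb P_\ell(p_\ell\ge10/d)\ge1/5$ for all $\ell$.

However, at most $d/10$ entries of a distribution can reach $10/d$. The average over $\ell$ of $\mathbb P_0(p_\ell\ge10/d)$ is therefore at most $1/10$. This contradicts Proposition D.3. ∎

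*Proof of Theorem 4.4.* Take $\theta=2000s$. Suppose that the failure probability is below $c/d$ on each of our graphs with $\nu_*^2\le21$.

Let $\mathcal S:=\{\ell\le d:\pi_\ell\le\frac32sp_\ell\}$. If (1) holds with $\delta=1/2$, its right inequality forces every drawn index $\ell\le d$ to lie in $\mathcal S$. Its left inequality then gives $\sum_{\ell\in\mathcal S}w_\ell\pi_\ell\ge1/2$. Given the graph and $p$, we have $\mathbb Ew_\ell\le1$. Hence $\sum_{\ell\in\mathcal S}\pi_\ell\ge1/4$ whenever the conditional probability of (1) is at least $1/2$.

Under $\mathbb P_0$, with probability at least $1/2$, this is the case and all $\pi_\ell\le18/d$. Indices with $\pi_\ell<1/(8d)$ contribute at most $1/8$ to the sum, so $\mathcal S$ contains at least $d/144$ other indices. At most $d/300$ of them have $p_\ell>300/d$. Thus at least $d/300$ indices satisfy
$$\frac1{12sd}\le p_\ell\le\frac{300}d.\tag{8}$$
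The average over $\ell$ of the $\mathbb P_0$-probability of (8) is therefore at least $1/600$.

By Proposition D.3, there is an $\ell$ such that, with $\mathbb P_\ell$-probability at least $1/1000$, both (8) and the event of Lemma D.4 hold. In that case $\pi_\ell\ge500s/d>\frac32sp_\ell$, so drawing $\ell$ violates (1). By (8), this happens with probability at least $1-e^{-1/(12d)}\ge1/(24d)$. Some graph with $\nu_*^2\le21$ thus has failure probability at least $1/(24000\,d)$, a contradiction. ∎
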